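# Integrable Multipliers for Weak Local Minima in Multidimensional Control Problems with a Mixed Restriction Strongly Convex in the Control

Claude

*Autonomous unpublished manuscript*

The sufficiency theorems of PICKENHAIN [15] presuppose that the multipliers of a multidimensional control problem are functions. We prove that they are, in all dimensions and for vector-valued states, if the state equation is $Dx=u$ and there is one mixed restriction, strongly convex in the control and subject to the Mangasarian–Fromovitz condition. The data are of class $C^2$. For the cost it suffices that it be strongly convex in the control, or a convex function of the control plus a function of the other variables. Every weak local minimum then has exactly one integrable multiplier, this multiplier lies in $L^q$ for some $q>1$, and Pontryagin's maximum principle holds pointwise. Smooth convex examples show that no $q>1$ serves for all restrictions, and that two restrictions with linearly independent active gradients may admit no integrable adjoint variable.

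Key words: *Multidimensional control problems, mixed restrictions, maximum principle, regularity of Lagrange multipliers*

AMS subject classification: 49K20, 49N60, 49N15

## 1. Introduction

Throughout, $\Omega$ is a bounded domain in $\mathbb R^m$, with no assumption on its boundary, and $\mathbb M$ is the space of $n\times m$ matrices with scalar product $v:w$. For $r,h\in C^2(\mathbb R^m\times\mathbb R^n\times\mathbb M)$ we consider the problem (P):

$$\text{Minimize}\quad J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt \tag{1}$$

over Lipschitz states $x:\bar\Omega\to\mathbb R^n$ and controls $u\in L^\infty(\Omega,\mathbb M)$ satisfying the *state equation*, the *mixed restriction* and the *boundary condition*

$$Dx=u\ \text{ a.e.},\qquad h(t,x(t),u(t))\le0\ \text{ a.e.},\qquad x=\varphi\ \text{ on }\partial\Omega. \tag{2}$$

Such pairs are called *admissible*. This is the problem of [15] with $g(t,\xi,v)=v$, one restriction $f_1=-h$, and Lipschitz states.

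The optimality criteria of [15] rest on KLÖTZLER's duality [12] and start from given adjoint and multiplier functions. We ask whether a minimum possesses such functions. For $m=1$ and $h_v\ne0$ one obtains them by solving the linearized restriction pointwise for the control. For $m>1$ this is impossible, because $u$ must remain a gradient. This obstacle has accompanied the maximum principle for multiple integrals since CESARI [5] and KLÖTZLER [11]. It led to $\varepsilon$-maximum principles and to adjoint variables which are measures [16].

For scalar states and the restriction $|\nabla x|\le g(t)$, integrable multipliers are known under various hypotheses from elastic-plastic torsion and optimal transport [1, 4, 6, 9]. For vector-valued states the survey [17, Section 2.3] gives multipliers in $(L^\infty)^*$ and notes that further properties are in general unknown outside the scalar case.

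Theorem 1 gives existence, uniqueness and higher integrability of the multiplier for all $m$ and $n$. It requires $h_{vv}>0$, a constraint qualification, and one of three alternative conditions on $r$ and the minimum, listed in Section 2. It needs no convexity in the state and no symmetry of $h$.

Theorem 2 shows that the exponent cannot be chosen independently of $h$, and that the result fails for two restrictions. A maximum principle with adjoint variables in $L^q$, $1<q<m/(m-1)$, is stated in [20, Theorem 2.2] for convex problems with a fixed convex control set; see also [21]. By Theorem 2, the canonical equation and the pointwise maximum condition cannot be satisfied in that generality. We use no result of [20].

## 2. Multipliers and generalized multipliers of (P)

Put $\varrho(t)=\operatorname{dist}(t,\partial\Omega)$, and let $\mathrm{Lip}_0$ be the space of Lipschitz maps $\bar\Omega\to\mathbb R^n$ vanishing on $\partial\Omega$. Cutting off and mollifying gives the following fact.

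**(A)** Every $\psi\in\mathrm{Lip}_0$ is the pointwise limit of maps $\psi_k\in C_c^\infty(\Omega)$ with $|\psi_k|\le\mathrm{const}\cdot\varrho$, whose gradients are uniformly bounded and converge a.e. to $D\psi$.

**Definition 1.** An admissible pair $(x^0,u^0)$ is a *weak local minimum* if it minimizes $J$ among the admissible pairs in some $L^\infty\times L^\infty$-neighbourhood of itself.

We denote the arguments of $r$ and $h$ by $(t,\xi,v)$. A superscript $0$ means evaluation at $(t,x^0(t),u^0(t))$. We abbreviate

$$a=r^0_\xi,\qquad A=r^0_v,\qquad b=h^0_\xi,\qquad B=h^0_v,$$

$$J'\psi=\int_\Omega(a\cdot\psi+A:D\psi)\,dt,\qquad L\psi=b\cdot\psi+B:D\psi .$$

**Definition 2.** A *multiplier* of $(x^0,u^0)$ is a function $\lambda\in L^1(\Omega)$ with $\lambda\ge0$ and $\lambda h^0=0$ a.e. such that, in distributions,

$$p:=A+\lambda B\qquad\text{satisfies}\qquad \operatorname{div}p=a+\lambda b. \tag{3}$$

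A *generalized multiplier* is a functional $\Lambda\in L^\infty(\Omega)^*$ with $\Lambda\ge0$, $\langle\Lambda,h^0\rangle=0$ and

$$J'\psi+\langle\Lambda,L\psi\rangle=0\qquad\text{for all }\psi\in\mathrm{Lip}_0. \tag{4}$$

With the Pontryagin function $H(t,\xi,v,p)=-r(t,\xi,v)+p:v$, the conditions on $\lambda$ and $p$ are conditions (27)–(29) of [15]. By (A), every multiplier is a generalized multiplier. Since $h^0\le0$, every generalized multiplier satisfies

$$\langle\Lambda,g\,h^0\rangle=0\qquad\text{for all }g\in L^\infty(\Omega). \tag{5}$$

Our assumptions on the restriction are the following.

**(C)** The Hessian $h_{vv}$ is positive definite at every point.

**(CQ)** There are $\zeta\in\mathrm{Lip}_0$ and $\delta>0$ with $L\zeta\ge1$ a.e. on $\{h^0\ge-\delta\}$.

Condition (CQ) is the Mangasarian–Fromovitz condition. For a large constant $M$ it gives

$$L\zeta\ge1+Mh^0\qquad\text{a.e. on }\Omega. \tag{6}$$

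If $h(t,\cdot,\cdot)$ is convex, then (CQ) follows from Slater's condition, that is, from the existence of an admissible $\bar x$ with $h(t,\bar x,D\bar x)\le-2\delta$. One takes $\zeta=(x^0-\bar x)/\delta$.

For the cost we need *one* of the following conditions.

**(R1)** On each ball of $\mathbb R^m\times\mathbb R^n\times\mathbb M$ the function $r+\kappa(|t|^2+|\xi|^2)$ is convex for some $\kappa$.

**(R2)** The control $u^0$ is continuous on $\bar\Omega$, and $r^0_{vv}(t)[w,w]>0$ for all $t\in\bar\Omega$ and all $w$ of rank one.

**(R3)** The control $u^0$ belongs to $W^{1,2}(\Omega,\mathbb M)$.

Condition (R1) asks nothing of the minimum. It holds if $r_{vv}>0$. It also holds if $r=r_1(v)+r_2(t,\xi)$ with $r_1$ convex, in particular if $r=-f(t)\cdot\xi$. Conditions (R2) and (R3) allow costs which are not convex in $v$.

**Assertion 1.** *A weak local minimum satisfying (CQ) has a generalized multiplier.*

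**Proof.** This is the usual separation argument. There is no $\psi\in\mathrm{Lip}_0$ with $J'\psi<0$ and $\operatorname{ess\,sup}(h^0+L\psi)<0$, since $x^0+s\psi$ would be admissible and cheaper for small $s>0$. Separate the affine set $\{(J'\psi,h^0+L\psi)\}$ from the interior of the negative cone of $\mathbb R\times L^\infty$. This gives a nonzero, nonnegative pair $(\lambda_0,\Lambda)$ with

$$\lambda_0J'\psi+\langle\Lambda,h^0+L\psi\rangle\ge0\qquad\text{for all }\psi\in\mathrm{Lip}_0 .$$

Hence $\langle\Lambda,h^0\rangle=0$ and $\lambda_0J'\psi+\langle\Lambda,L\psi\rangle=0$. If $\lambda_0=0$, then (6) gives $\langle\Lambda,1\rangle\le\langle\Lambda,L\zeta\rangle=0$, so $\Lambda=0$ as well. Thus we may take $\lambda_0=1$. ∎

## 3. Construction of a family of variations

In Sections 3 and 4, $(x,u)=(x^0,u^0)$ is a weak local minimum, and (C), (CQ) and one of (R1)–(R3) hold. We extend $x$ to a Lipschitz map on $\mathbb R^m$. This also extends $u=Dx$ and $a,A,b,B$.

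Two kinds of positive constants occur. The constants $c,C,C_1$ depend only on $m,n,\Omega,h$ and on bounds for $\|x\|_\infty$ and the Lipschitz constants of $x$ and $\zeta$. The constants $c_*,C_*$ may depend on all the data. None depends on the small parameter $\varepsilon>0$.

We compare $x$ with its translates. For scalar Hamilton–Jacobi equations, EVANS and GOMES [8] used such a comparison to bound difference quotients in $L^2$ of a Mather measure.

Let $\nu$ be the probability measure on the unit ball of $\mathbb R^m$ with density proportional to $|z|^{1-m}$. Put

$$\Delta_zg(t)=\frac{g(t+\varepsilon z)-g(t)}{\varepsilon},\qquad e_\varepsilon=\Big(\int|\Delta_zu|^2\,d\nu(z)\Big)^{1/2},\qquad E_\varepsilon=1+\varrho\,e_\varepsilon .$$

Then $|\Delta_zx|\le C$ and $\varepsilon e_\varepsilon\le C$.

By [18, Chapter VI, §2] there is $\tilde\varrho\in C^\infty(\Omega)$ with $c\varrho\le\tilde\varrho\le\varrho$, $|\nabla\tilde\varrho|\le C$ and $|\nabla^2\tilde\varrho|\le C/\varrho$. Let $\eta=(\tilde\varrho-2\varepsilon)_+$, extended by zero. The functions $\eta$ and $\nabla(\eta^2)$ have Lipschitz constants at most $C$, and

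$$cE_\varepsilon\le1+\eta e_\varepsilon\le E_\varepsilon\qquad\text{on }\Omega. \tag{7}$$

With $\eta_z(t)=\eta(t+\varepsilon z/2)$ define

$$\psi_\varepsilon=\frac1\varepsilon\int\eta_z^2\,\Delta_zx\;d\nu(z).$$

If $\eta_z(t)\neq0$, the segment from $t$ to $t+\varepsilon z$ lies in $\{\varrho>\varepsilon\}\cap\Omega$. In particular $\psi_\varepsilon\in\mathrm{Lip}_0$.

**Assertion 2.** *There are a constant $C_1$ and numbers $M_\varepsilon$ such that $\Psi_\varepsilon=C_1\zeta-\psi_\varepsilon$ satisfies*

$$|\Psi_\varepsilon|\le C\varrho E_\varepsilon,\qquad L\Psi_\varepsilon\ge cE_\varepsilon^2+M_\varepsilon h^0\qquad\text{a.e. on }\Omega. \tag{8}$$

**Proof.** Let $w=\varepsilon^{-1}\int\Delta_zx\,d\nu$. Under $\nu$ the radius $|z|$ and the direction $z/|z|$ are independent and uniformly distributed. Integrating $u$ along rays, and using that the direction has mean zero, we get

$$w=\int(1-|z|)\,(\Delta_zu)\frac z{|z|}\,d\nu,\qquad\text{hence}\qquad|w|\le e_\varepsilon .$$

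Let $t\in\Omega$ and $\varrho(t)>\varepsilon$. By (C) and Taylor's formula, for a.e. such $t$ and a.e. $z$,

$$0\ge h^0(t+\varepsilon z)\ge h^0(t)+\varepsilon\big(h_t^0\cdot z+b\cdot\Delta_zx+B:\Delta_zu\big)+\varepsilon^2\big(c|\Delta_zu|^2-C\big).$$

Integration with respect to $\nu$ removes the term $h^0_t\cdot z$ and gives

$$Lw\le C-ce_\varepsilon^2-\varepsilon^{-2}h^0\qquad\text{where }\varrho>\varepsilon. \tag{9}$$

Next,

$$D\psi_\varepsilon=\frac1\varepsilon\int\big(\eta_z^2\Delta_zu+\Delta_zx\otimes\nabla(\eta_z^2)\big)\,d\nu. \tag{10}$$

We have $|\eta_z^2-\eta^2|\le C\varepsilon(\eta+\varepsilon)$ and $|\nabla(\eta_z^2)-\nabla(\eta^2)|\le C\varepsilon$. Therefore

$$|\psi_\varepsilon-\eta^2w|\le C(\eta+\varepsilon),\qquad |D\psi_\varepsilon-\eta^2Dw|\le C\big(\eta|w|+(\eta+\varepsilon)e_\varepsilon+1\big)\le CE_\varepsilon .$$

Since $\psi_\varepsilon=0$ where $\varrho\le\varepsilon$, the first bound gives $|\psi_\varepsilon|\le C\varrho E_\varepsilon$. The two bounds together with (7), (9) and Young's inequality give

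$$L\psi_\varepsilon\le\eta^2Lw+CE_\varepsilon\le C_1-cE_\varepsilon^2-\varepsilon^{-2}\eta^2h^0$$

for a suitable $C_1$. Now (8) follows from (6) and $|\zeta|\le C\varrho$. ∎

**Assertion 3.** *For all small $\varepsilon$,*

$$-J'\Psi_\varepsilon\le C_*-c_*\iint\eta_z^2|\Delta_zA|^2\,dt\,d\nu. \tag{11}$$

**Proof.** The substitution $(t,z)\mapsto(t+\varepsilon z,-z)$ preserves $dt\,d\nu$ and the midpoint $t+\varepsilon z/2$, and it reverses the sign of difference quotients. Using (10) and symmetrizing, we obtain

$$-2J'\psi_\varepsilon=\iint\Big[\eta_z^2\big(\Delta_za\cdot\Delta_zx+\Delta_zA:\Delta_zu\big)+2\eta_z\,\Delta_zA:(\Delta_zx\otimes\nabla\eta_z)\Big]dt\,d\nu .$$

The last term is bounded in modulus by $C\eta_z|\Delta_zA|$, and $J'\zeta$ is a fixed number. So it suffices to prove, uniformly in $z$,

$$\int\eta_z^2\big(\Delta_za\cdot\Delta_zx+\Delta_zA:\Delta_zu\big)dt\ge c_*\int\eta_z^2|\Delta_zA|^2dt-C_*. \tag{12}$$

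In all three cases,

$$|\Delta_za|+|\Delta_zA|\le C_*(1+|\Delta_zu|). \tag{13}$$

*Case (R1).* Let $\tilde r=r+\kappa(|t|^2+|\xi|^2)$ be convex on a ball containing the values of $Y=(t,x,u)$. Then $W:=\Delta_z[\nabla\tilde r(Y)]$ is the product of a bounded symmetric positive semidefinite matrix and $\Delta_zY$. Hence $W\cdot\Delta_zY\ge c_*|W|^2$. The first two components of $\Delta_zY=(z,\Delta_zx,\Delta_zu)$ are bounded, the third component of $W$ is $\Delta_zA$, and $|\Delta_za|\le|W|+C_*$. Consequently

$$\Delta_za\cdot\Delta_zx+\Delta_zA:\Delta_zu\ge c_*|W|^2-C_*|W|-C_*,$$

which implies (12).

*Case (R2).* We use Gårding's inequality [10, Chapter 3]. For coefficients continuous on $\bar\Omega$ and positive on matrices of rank one, it states that

$$\int r^0_{vv}[D\phi,D\phi]\,dt\ge c_*\|D\phi\|_2^2-C_*\|\phi\|_2^2\qquad\text{for }\phi\in W_0^{1,2}(\Omega,\mathbb R^n).$$

Take $\phi=\eta_z\Delta_zx$, for which $|\phi|+|D\phi-\eta_z\Delta_zu|\le C$. By uniform continuity of $u$ we have $|\Delta_zA-r^0_{vv}\Delta_zu|\le o(1)|\Delta_zu|+C_*$ on $\{\eta_z\ne0\}$, uniformly as $\varepsilon\to0$. For small $\varepsilon$ it follows that

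$$\int\eta_z^2\,\Delta_zA:\Delta_zu\,dt\ge c_*\int\eta_z^2|\Delta_zu|^2dt-C_* .$$

Together with (13) this gives (12).

*Case (R3).* Here $\int\eta_z^2|\Delta_zu|^2dt\le C_*$, so both integrals in (12) are bounded by (13). ∎

Fix a smooth radial probability density $\omega$ which is positive for $|z|<\frac12$ and zero elsewhere. Put $\tilde\omega=\omega+|\nabla\omega|$, and let $\chi$ be the indicator function of the unit ball. As $\omega\ge0$ has bounded second derivatives, $\tilde\omega^2\le C\omega\chi$. For these three kernels the subscript $\varepsilon$ denotes the scaling $\omega_\varepsilon=\varepsilon^{-m}\omega(\cdot/\varepsilon)$.

**Assertion 4.** *The distribution $F=\operatorname{div}A-a$ is a function with $\varrho F\in L^2(\Omega)$. Every generalized multiplier $\Lambda$ satisfies*

$$\langle\Lambda,L\psi\rangle=\int_\Omega F\cdot\psi\,dt\qquad\text{for all }\psi\in\mathrm{Lip}_0, \tag{14}$$

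*and, for all small $\varepsilon$,*

$$c\,\langle\Lambda,E_\varepsilon^2\rangle\le\int_\Omega F\cdot\Psi_\varepsilon\,dt\le C_*. \tag{15}$$

**Proof.** A generalized multiplier exists by Assertion 1. For any such $\Lambda$, relations (4), (5), (8) and (11) give

$$0\le c\langle\Lambda,E_\varepsilon^2\rangle\le-J'\Psi_\varepsilon\le C_*-c_*\iint\eta_z^2|\Delta_zA|^2\,dt\,d\nu .$$

We have $|\nabla(\omega_\varepsilon*A)|^2\le C\int|\Delta_zA|^2d\nu$. On any compact subset of $\Omega$ we have $\eta_z\ge c\varrho$ for small $\varepsilon$, with $c$ independent of the subset. Hence $A\in W^{1,2}_{\rm loc}(\Omega)$ and $\varrho\nabla A\in L^2(\Omega)$. By (A), $-J'\psi=\int F\cdot\psi\,dt$ for all $\psi\in\mathrm{Lip}_0$. This proves (14) and (15). ∎

## 4. On the regularity of the multipliers

### 4.1. Existence of an integrable multiplier

Let $\Lambda$ be a generalized multiplier. For $g\in L^\infty(\Omega)$ we write $g\Lambda$ for the Radon measure $\phi\mapsto\langle\Lambda,g\phi\rangle$, $\phi\in C(\bar\Omega)$. Let $\mu$ be this measure for $g=1$, and put

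$$\lambda_\varepsilon=\omega_\varepsilon*\mu,\qquad B_\varepsilon=\omega_\varepsilon*B .$$

Let $F_\varepsilon=\omega_\varepsilon*F$ at the points of $\Omega$ where $\varrho>\varepsilon$, and $F_\varepsilon=0$ elsewhere. The next estimate plays the role of the commutator lemma of DIPERNA and LIONS [7]. Their Sobolev regularity of the coefficient is replaced by (15).

**Assertion 5.** *On $\Omega$,*

$$\varrho\,\big(|B_\varepsilon\nabla\lambda_\varepsilon+F_\varepsilon|+\lambda_\varepsilon|\operatorname{div}B_\varepsilon|\big)\le C\,\tilde\omega_\varepsilon*(E_\varepsilon\Lambda). \tag{16}$$

**Proof.** Where $\varrho\le\varepsilon$ this follows from $\varepsilon|\nabla\lambda_\varepsilon|\le\tilde\omega_\varepsilon*\mu$, $\varepsilon|\nabla B_\varepsilon|\le C$ and $E_\varepsilon\ge1$.

Since $h_v$ is locally Lipschitz, for $|s-t|\le\varepsilon/2$ we have

$$|B_\varepsilon(s)-B(t)|+\varepsilon|\nabla B_\varepsilon(s)|\le\frac C{\varepsilon^m}\int_{|t'-t|\le\varepsilon}|B(t')-B(t)|\,dt'\le C\varepsilon\,(1+e_\varepsilon(t)). \tag{17}$$

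Now let $\varrho(s)>\varepsilon$, so that $\varrho(s)\le2\varrho(t)$ for these $t$. Insert into (14) the function $\omega_\varepsilon(s-\cdot)$ times a constant vector. This gives

$$B_\varepsilon(s)\nabla\lambda_\varepsilon(s)+F_\varepsilon(s)=\big\langle\Lambda,\ (B_\varepsilon(s)-B)\,(\nabla\omega_\varepsilon)(s-\cdot)+b\,\omega_\varepsilon(s-\cdot)\big\rangle .$$

Also $\lambda_\varepsilon(s)|\operatorname{div}B_\varepsilon(s)|=\langle\Lambda,|\operatorname{div}B_\varepsilon(s)|\,\omega_\varepsilon(s-\cdot)\rangle$. Apply (17) in both expressions. ∎

We now test the equation with $\zeta$ times a logarithm of the density. Logarithmic test functions serve a similar purpose for integrals of linear growth [2, 3].

**Assertion 6.** *The measure $\mu$ is absolutely continuous, and its density on $\Omega$ is a multiplier.*

**Proof.** First we show that every finite measure $\sigma\ge0$ satisfies

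$$\int\frac{\chi_\varepsilon*\sigma}{1+\lambda_\varepsilon}\,d\mu\le C\sigma(\mathbb R^m). \tag{18}$$

A ball of radius $\varepsilon$ is covered by at most $C$ Borel sets $Q$ of diameter at most $\varepsilon/4$. On each of them $\lambda_\varepsilon\ge c\varepsilon^{-m}\mu(Q)$. This proves (18) for a Dirac measure, and Fubini's theorem gives the general case.

Put $G=\log(1+\lambda_\varepsilon)$ and insert $\psi=G\zeta$ into (14). By (5) and (6),

$$\int G\,d\mu\le C\int_\Omega\varrho|F|\,G\,dt+C\Big\langle\Lambda,\frac{\varrho\,|B\nabla\lambda_\varepsilon|}{1+\lambda_\varepsilon}\Big\rangle. \tag{19}$$

The first term on the right is bounded, because $G^2\le\lambda_\varepsilon$ and $\varrho F\in L^2$.

For the second term, let $\sigma_\varepsilon=\varrho|F|\,dt+E_\varepsilon\Lambda$. Its mass is at most $C_*$ by Assertion 4. From (16), and from (17) with $s=t$, we get

$$\varrho\,|B\nabla\lambda_\varepsilon|\le C\,\tilde\omega_\varepsilon*\sigma_\varepsilon+CE_\varepsilon\,(\tilde\omega_\varepsilon*\mu).$$

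On continuous functions $\Lambda$ acts as $\mu$. Hence the second term in (19) is at most

$$C\langle\Lambda,E_\varepsilon^2\rangle+C\int\Big(\frac{\tilde\omega_\varepsilon*\sigma_\varepsilon}{1+\lambda_\varepsilon}+\frac{(\tilde\omega_\varepsilon*\mu)^2}{(1+\lambda_\varepsilon)^2}\Big)d\mu .$$

Here $\tilde\omega\le C\chi$, and $(\tilde\omega_\varepsilon*\mu)^2\le C\lambda_\varepsilon\,(\chi_\varepsilon*\mu)$ by the Cauchy–Schwarz inequality. Thus (15) and (18) yield

$$\int\log(1+\lambda_\varepsilon)\,d\mu\le C_* .$$

By differentiation of measures, $\lambda_\varepsilon\to\infty$ almost everywhere with respect to the singular part of $\mu$. Fatou's lemma shows that this part vanishes. Let $\lambda$ be the density of $\mu$.

It remains to compare $\Lambda$ and $\lambda$ on certain discontinuous functions. Let $\phi=L\psi$ or $\phi=\vartheta h^0$, where $\psi$ and $\vartheta$ are smooth with compact support in $\Omega$. As in (17), $|\omega_\varepsilon*\phi-\phi|\le C_\phi\,\varepsilon E_\varepsilon$ for small $\varepsilon$. By (15) and dominated convergence,

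$$\langle\Lambda,\phi\rangle=\lim\langle\Lambda,\omega_\varepsilon*\phi\rangle=\lim\int_\Omega\lambda\,(\omega_\varepsilon*\phi)\,dt=\int_\Omega\lambda\phi\,dt .$$

So (4) gives (3), and (5) gives $\lambda h^0=0$. ∎

### 4.2. Uniqueness and higher integrability

Let $\lambda$ be any multiplier, and apply the preceding estimates to $\Lambda=\lambda$. By (15), along a sequence $\varepsilon\to0$,

$$E_\varepsilon\rightharpoonup\bar E\quad\text{in }L^2(\lambda\,dt).$$

Then $\lambda E_\varepsilon\rightharpoonup\lambda\bar E$ in $L^1$. Convolution with $\tilde\omega_\varepsilon$ preserves equi-integrability, so $\tilde\omega_\varepsilon*(\lambda E_\varepsilon)\rightharpoonup\|\tilde\omega\|_1\lambda\bar E$ in $L^1$.

By (16) and the Dunford–Pettis theorem, both $B_\varepsilon\nabla\lambda_\varepsilon$ and $\lambda_\varepsilon\operatorname{div}B_\varepsilon$ converge weakly in $L^1_{\rm loc}(\Omega)$ along a subsequence. Moreover,

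$$B_\varepsilon\nabla\lambda_\varepsilon\rightharpoonup R-F,\qquad\text{where}\qquad\varrho|R|\le C\lambda\bar E. \tag{20}$$

For two multipliers $\lambda^1,\lambda^2$ we choose a common subsequence, with corresponding functions $R^1,R^2$.

**Assertion 7.** *Let $(\sigma,F_\sigma,T)$ be either $(\lambda,F,R-F)$ or $(\lambda^1-\lambda^2,0,R^1-R^2)$. Let $G$ be of class $C^1$ on $[0,\infty)$ or on $\mathbb R$, respectively, with $G(s)$ and $sG'(s)$ bounded. Then*

$$\int_\Omega\sigma G(\sigma)\,L\psi\,dt=\int_\Omega\big(G(\sigma)F_\sigma-\sigma G'(\sigma)\,T\big)\cdot\psi\,dt\qquad\text{for all }\psi\in\mathrm{Lip}_0. \tag{21}$$

**Proof.** Write now $\sigma_\varepsilon=\omega_\varepsilon*\sigma$. Then

$$\operatorname{div}\big(\sigma_\varepsilon G(\sigma_\varepsilon)B_\varepsilon\big)=G(\sigma_\varepsilon)\operatorname{div}(\sigma_\varepsilon B_\varepsilon)+\sigma_\varepsilon G'(\sigma_\varepsilon)\,B_\varepsilon\nabla\sigma_\varepsilon .$$

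The functions $\operatorname{div}(\sigma_\varepsilon B_\varepsilon)$ converge weakly in $L^1_{\rm loc}$. Their limit is the distribution $\operatorname{div}(\sigma B)$, which equals $\sigma b-F_\sigma$ by (14). Further, $B_\varepsilon\nabla\sigma_\varepsilon\rightharpoonup T$.

The factors $G(\sigma_\varepsilon)$ and $\sigma_\varepsilon G'(\sigma_\varepsilon)$ are bounded and converge a.e. By Egorov's theorem and equi-integrability we may pass to the limit in the products:

$$\operatorname{div}\big(\sigma G(\sigma)B\big)=G(\sigma)(\sigma b-F_\sigma)+\sigma G'(\sigma)T .$$

This is (21) for $\psi\in C_c^\infty$. Since $\varrho F_\sigma$ and $\varrho T$ are integrable, (A) extends it to $\mathrm{Lip}_0$. ∎

We can now prove the main result. Powers of the density were used as weights for the scalar Euclidean restriction in [6]. In our setting the resulting error term has no sign, and we absorb it by taking the power small.

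**Theorem 1.** *Let $(x^0,u^0)$ be a weak local minimum of (P). Assume (C), (CQ) and one of (R1)–(R3). Then the following statements hold.*

*(i) The pair $(x^0,u^0)$ has exactly one multiplier $\lambda\in L^1(\Omega)$.*

*(ii) The functions $\lambda$, $p$ and $\operatorname{div}p$ belong to $L^q(\Omega)$ for some $q>1$. The exponent depends only on $m,n,\Omega,h$ and on bounds for $\|x^0\|_\infty$ and the Lipschitz constants of $x^0$ and $\zeta$.*

*(iii) If $r$ is convex in $v$, as it is under (R1), then for a.e. $t\in\Omega$*

$$H(t,x^0(t),u^0(t),p(t))=\max\big\{H(t,x^0(t),v,p(t))\ \big|\ h(t,x^0(t),v)\le0\big\}.$$

**Proof.** (i) Existence follows from Assertions 1 and 6. Let $\sigma$ be the difference of two multipliers. Use (21) with $\psi=\zeta$ and $G(s)=\tanh(ks)$. As $k\to\infty$, the functions $sG'(s)$ stay uniformly bounded and tend to zero pointwise. Therefore $\int|\sigma|\,L\zeta\,dt=0$. Where $\sigma\ne0$ we have $h^0=0$ and hence $L\zeta\ge1$. Thus $\sigma=0$.

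(ii) For $0<\theta\le\frac12$ and $N\ge1$ take

$$G(s)=\Big(1+\frac{Ns}{N+s}\Big)^\theta,\qquad s\ge0 .$$

This function is bounded and satisfies

$$0\le G(s)-1\le\sqrt s,\qquad0\le sG'(s)\le\min\{\theta G(s),\sqrt s\}. \tag{22}$$

Use (21) with $\sigma=\lambda$ and $\psi=\Psi_\varepsilon$, where $\varepsilon$ runs through the sequence fixed above. By (8) and $\lambda h^0=0$,

$$c\int\lambda G(\lambda)E_\varepsilon^2\,dt\le\int F\cdot\Psi_\varepsilon\,dt+\int\big(G(\lambda)-1+\lambda G'(\lambda)\big)F\cdot\Psi_\varepsilon\,dt-\int\lambda G'(\lambda)\,R\cdot\Psi_\varepsilon\,dt .$$

The first term on the right is at most $C_*$ by (15). By (8), (22) and (15), the second is at most

$$C\,\|\varrho F\|_2\,\|\sqrt\lambda\,E_\varepsilon\|_2\le C_* .$$

By (8), (20) and (22), the third is at most $C\theta\int\lambda G(\lambda)\bar EE_\varepsilon\,dt$. These constants are independent of $N$ and $\theta$.

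Put $I_N=\limsup_\varepsilon\int\lambda G(\lambda)E_\varepsilon^2\,dt$. It is finite, by (15) and because $G$ is bounded. Weak lower semicontinuity gives $\int\lambda G(\lambda)\bar E^2dt\le I_N$. By the Cauchy–Schwarz inequality we arrive at

$$cI_N\le C_*+C\theta I_N .$$

Choose $\theta=\min\{\frac12,\frac c{2C}\}$. Since $E_\varepsilon\ge1$, we obtain $\int\lambda G(\lambda)\,dt\le I_N\le2C_*/c$. Letting $N\to\infty$ gives $\lambda\in L^{1+\theta}(\Omega)$. The claims on $p$ and $\operatorname{div}p$ follow from (3).

(iii) The function $v\mapsto H(t,x^0,v,p)-\lambda h(t,x^0,v)$ is concave. By (3) it is stationary, hence maximal, at $u^0(t)$. Now use $\lambda\ge0$ and $\lambda h^0=0$. ∎

For convex problems this gives a converse to [15, Theorem 1], with $L^q$ in place of $C^1$. It also gives an exact solution of the Hamilton–Jacobi inequality in Klötzler's dual problem.

**Corollary.** *Let $r(t,\cdot,\cdot)$ and $h(t,\cdot,\cdot)$ be convex, and assume (C), (R1) and Slater's condition. An admissible pair $(x^0,u^0)$ is a global minimum if and only if it has a multiplier. In that case there is a function $S(t,\xi)=S_0(t)+p(t)^\top\xi$, with $S_0$, $p$ and their divergences in some $L^q$, $q>1$, such that for a.e. $t$*

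$$\operatorname{div}_tS(t,\xi)+H(t,\xi,v,p(t))\le0\qquad\text{whenever }h(t,\xi,v)\le0,$$

*with equality at $(\xi,v)=(x^0(t),u^0(t))$.*

**Proof.** Necessity is contained in Theorem 1. Conversely, if $\lambda$ is a multiplier and $(x,u)$ is admissible, convexity gives

$$J(x,u)-J(x^0,u^0)\ge-\int\lambda\,L(x-x^0)\,dt\ge-\int\lambda\,h(t,x,u)\,dt\ge0 .$$

Let $S_0$ be the gradient of a Newtonian potential with $\operatorname{div}S_0=r^0-p:u^0-x^0\cdot\operatorname{div}p$ on $\Omega$. By (3) and convexity,

$$\operatorname{div}_tS+H=(\xi-x^0)\cdot\operatorname{div}p+p:(v-u^0)-r(t,\xi,v)+r^0\le\lambda\,h(t,\xi,v).$$

The middle expression vanishes at $(x^0,u^0)$. ∎

## 5. On the limits of the multiplier rule

In this section $m=2$ and $n=4$, and the auxiliary symbols of Sections 3 and 4 are released. We identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^4$ with $\mathbb C^2$. The domain is the annulus

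$$\Omega=\{t=e^{s+i\theta}\mid s\in I\},\qquad I=(-\tfrac\pi2,\tfrac\pi2).$$

Let $K\subset\mathbb M$ be compact and convex with $0\in\operatorname{int}K$, and let $f\in C_c^\infty(\Omega,\mathbb R^4)$. Consider

$$(\mathrm P_K)\qquad\text{minimize }-\int_\Omega f\cdot x\,dt\qquad\text{subject to }x\in\mathrm{Lip}_0,\quad Dx\in K\ \text{ a.e.}$$

An *adjoint variable* of an admissible $x^0$ is a function $p\in L^1(\Omega,\mathbb M)$ with

$$\operatorname{div}p=-f,\qquad p(t):Dx^0(t)=\max_{v\in K}\,p(t):v\quad\text{a.e.} \tag{23}$$

If $K=\{h\le0\}$ with $h$ smooth and convex and $h(0)<0$, then (23) says precisely that $p=\lambda h_v(Dx^0)$ for a multiplier $\lambda$.

### 5.1. Problems with rotational symmetry

We describe a matrix $v$ with columns $v_1,v_2\in\mathbb C^2$ by

$$(\alpha,\beta)=(v_1-iv_2,\ v_1+iv_2)\in\mathbb C^2\times\mathbb C^2,\qquad|\alpha|^2+|\beta|^2=2|v|^2 .$$

The maps $T_\theta(\alpha,\beta)=(e^{i\theta}\alpha,e^{3i\theta}\beta)$ and $(\alpha,\beta)\mapsto(\bar\alpha,\bar\beta)$ are isometries. A function on $\mathbb M$ preserved by all of them is called *invariant*.

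The subspace $V$ of real pairs $(\alpha,\beta)$ is parametrized by

$$\iota(y,w)=(w+3y,\ w-y),\qquad y,w\in\mathbb R^2 .$$

We write $\bar h=h\circ\iota$. At points of $V$ the gradient of an invariant function lies in $V$.

For $x\in\mathrm{Lip}_0$ write $x=e^{s+2i\theta}Z(s,\theta)$. Differentiation gives

$$T_{-\theta}Dx=(Z_s+3Z-iZ_\theta,\ Z_s-Z+iZ_\theta).$$

Hence the *profile* $z=\operatorname{Re}\frac1{2\pi}\int Z\,d\theta$ of $x$ satisfies

$$\iota(z,z')=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}T_{-\theta}Dx\,d\theta. \tag{24}$$

We shall use

$$x^0=e^{s+2i\theta}y(s),\qquad f=e^{-3s+2i\theta}g(s),$$

with smooth $\mathbb R^2$-valued functions $y$ and $g$. Then $Dx^0=T_\theta\,\iota(y,y')$, and $\int_\Omega f\cdot x\,dt=2\pi\int_Ig\cdot z\,ds$.

**Assertion 8.** *Let $h$ be smooth and invariant, let $\lambda\in L^1(\Omega)$, and put $\ell=\frac{e^{2s}}{2\pi}\int\lambda\,d\theta$. If $\operatorname{div}(\lambda h_v(Dx^0))=-f$, then*

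$$\ell\,\bar h_y(y,y')-\big(\ell\,\bar h_w(y,y')\big)'=g\qquad\text{in distributions on }I. \tag{25}$$

*The converse holds if $\lambda$ does not depend on $\theta$.*

**Proof.** We have $h_v(Dx^0)=T_\theta h_v(\iota(y,y'))$ and $h_v(\iota(y,y'))\in V$. Let $\psi$ be a test function with profile $z$. By (24), the mean of $h_v(Dx^0):D\psi$ over $\theta$ is $\bar h_y\cdot z+\bar h_w\cdot z'$. Since $dt=e^{2s}ds\,d\theta$, this proves the converse. For the direct statement take $\psi=e^{s+2i\theta}z(s)$. Then $h_v(Dx^0):D\psi$ is itself independent of $\theta$. ∎

Let $\kappa_1=\frac1{10}$, $\kappa_2=-\frac1{10}$ and $d_j=(1+\kappa_j)(3-\kappa_j)\ge2$. Define the invariant quadratic function

$$h_1(v)=\frac18\sum_{j=1}^2\Big(\frac{|\alpha_j|^2}{3-\kappa_j}+\frac{|\beta_j|^2}{1+\kappa_j}\Big)-1,\qquad \bar h_1(y,w)=\frac12\sum_{j=1}^2\Big(y_j^2+\frac{(w_j+\kappa_jy_j)^2}{d_j}\Big)-1. \tag{26}$$

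From now on

$$y_j(s)=e^{-\kappa_js}\cos s\qquad(j=1,2).$$

Thus $x^0$ is real analytic on $\bar\Omega$ and vanishes on $\partial\Omega$. For $s\in\bar I$,

$$\bar h_1(y,y')+1\le\cosh(s/5)\,\big(1-\tfrac12\sin^2s\big)\le e^{s^2/50-s^2/5}.$$

So $h_1(Dx^0)\le0$, with equality exactly on the circle $s=0$. Finally put

$$P=10\,(y_2',-y_1'),\qquad N_0=(P,0),\qquad N_1=(P',P).$$

The vector $P$ never vanishes, $P(0)=y(0)=(1,1)$, and $\nabla\bar h_1(y,y')=N_0$ at $s=0$. The identity $P\cdot y'=0$ and its derivative show that

$$N_0\cdot(y',y'')=N_1\cdot(y',y'')=0. \tag{27}$$

### 5.2. Construction of the control sets

We prescribe the gradient of a convex function along the image of $Dx^0$. This device is familiar from the construction of singular minimizers [14, 19]. *Uniformly convex* means that the Hessian is bounded below by a positive constant.

**Assertion 9.** *For every $k\in\mathbb R$ there are invariant functions $h\in C^\infty(\mathbb M)$ and $h_*\in C_c^\infty(\mathbb M)$, and a compact neighbourhood $\mathcal A\subset I$ of $0$, with these properties:*

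1. *$h$ is uniformly convex, $h(0)<0$ and $h_*(0)=0$.*
2. *$h_*(Dx^0)=0$ and $h(Dx^0)\le0$ on $\bar\Omega$, and $h(Dx^0)=0$ exactly for $s\in\mathcal A$.*
3. *For $s\in\mathcal A$ one has $\nabla\bar h(y,y')=N_0+ksN_1$ and $\nabla\bar h_*(y,y')=N_1$.*

**Proof.** The map $(s,\theta)\mapsto T_\theta\,\iota(y,y')$ is injective on the circle $s=0$, because $y'(0)+3y(0)\ne0$. At $(0,0)$ its two partial derivatives are nonzero and lie in the orthogonal spaces $V$ and $iV$. So for small $s_0$ it embeds $\{|s|<s_0\}$ onto an invariant surface $\Sigma$. Let $\Gamma\subset\Sigma$ be the image of the circle $s=0$.

Put $\tau(v)=\operatorname{dist}(v,\Gamma)$ and $U=\{\tau<\tau_0\}$. Choose $\tau_0$ so small that the following hold:

- The nearest-point projection $\Pi:U\to\Sigma$ is smooth, and $\tau$ is smooth on $U\setminus\Gamma$.
- The origin does not lie in $\bar U$.
- $Dx^0(t)\in U$ implies $|s|<s_0$.

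The last requirement can be met because $h_1=0$ on $\Gamma$, while $h_1(Dx^0)$ is bounded away from zero for $|s|\ge s_0$.

Represent the linear forms $N_j(s)\circ\iota^{-1}$ by vectors of $V$, and transport these by $T_\theta$. By (27) and $V\perp iV$, this defines smooth normal fields $X_0,X_1$ on $\Sigma$. Put $X=X_0+ksX_1$ and

$$\tilde h(v)=X(\Pi v):(v-\Pi v)+M|v-\Pi v|^2\qquad(v\in U).$$

This function is invariant, and $\tilde h=0$, $\nabla\tilde h=X$ on $\Sigma\cap U$.

The difference $\tilde h-h_1$ vanishes on $\Gamma$ together with its gradient, and it is nonnegative on $\Sigma\cap U$. Hence, at points of $\Gamma$, we have $\nabla^2\tilde h\ge\nabla^2h_1>0$ on the tangent plane of $\Sigma$. The term with $M$ contributes $2M$ times the normal projector to the Hessian. For large $M$ the full Hessian of $\tilde h$ is therefore positive definite on $\Gamma$. After decreasing $\tau_0$ it is uniformly positive definite on $U$, and

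$$|\tilde h-h_1|\le C\tau^2,\qquad|\nabla(\tilde h-h_1)|\le C\tau. \tag{28}$$

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For large $j$ put $\chi=\chi_0\big(j^{-1}\log(\tau/\tau_0)\big)$. This function is smooth and invariant, equals $1$ near $\Gamma$, and has compact support in $U$. It satisfies $\tau|\nabla\chi|+\tau^2|\nabla^2\chi|\le C/j$. Define

$$h=(1-\chi)h_1+\chi\tilde h,\qquad h_*(v)=\chi(v)\,X_1(\Pi v):(v-\Pi v).$$

By (28), $\nabla^2h=(1-\chi)\nabla^2h_1+\chi\nabla^2\tilde h+O(1/j)$. This gives property 1 for large $j$.

Along $Dx^0$ we have $h_*=0$ and $h=(1-\chi)h_1$. This gives property 2 with $\mathcal A=\{s\mid\chi(Dx^0)=1\}$. Where $\chi=1$ we have $\nabla\chi=0$, and property 3 follows. ∎

**Theorem 2.** *Let $\Omega$ and $x^0$ be the annulus and the real analytic map defined above.*

*(a) For every $q>1$ there are $f\in C_c^\infty(\Omega,\mathbb R^4)$ and a uniformly convex $h\in C^\infty(\mathbb M)$ with $h(0)<0$ such that $x^0$ is a global minimizer of $(\mathrm P_K)$ for $K=\{h\le0\}$. It has exactly one adjoint variable, and this variable does not belong to $L^q(\Omega)$.*

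*(b) There are $f\in C_c^\infty(\Omega,\mathbb R^4)$ and uniformly convex $h_1,h_2\in C^\infty(\mathbb M)$, both negative at $0$, such that $x^0$ is a global minimizer of $(\mathrm P_K)$ for $K=\{h_1\le0,\ h_2\le0\}$. At every point of $\bar\Omega$ the gradients of the active restrictions are linearly independent. Nevertheless $x^0$ has no adjoint variable in $L^1(\Omega)$.*

**Proof.** In both parts, $\eta\ge0$ is a smooth function of $s$ which is supported in $\mathcal A$ and equals $1$ near $0$.

(a) Put $\gamma=1-1/q$ and take $h$ from Assertion 9 with $k=1/\gamma$. For $s>0$ let

$$\ell=\gamma s^{\gamma-1}\eta,\qquad g=-\eta's^\gamma P,$$

and let both functions vanish for $s\le0$. Then $\ell\in L^1(I)$ and $g\in C_c^\infty(I)$. By property 3,

$$\ell\,\bar h_w=\eta\,s_+^\gamma P,\qquad\ell\,\bar h_y=\eta\,(s_+^\gamma P)'.$$

Hence (25) holds, and by Assertion 8 the function $\lambda=e^{-2s}\ell$ is a multiplier. Conditions (C) and (R1) hold, and Slater's condition holds with $\bar x=0$. So $x^0$ is a global minimizer by the Corollary, and $\lambda$ is its only multiplier by Theorem 1. Since $q(\gamma-1)=-1$ and $h_v\ne0$ on $\partial K$, the adjoint variable $\lambda h_v(Dx^0)$ is not in $L^q$.

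(b) Take $h_1$ from (26), and take $h,h_*$ from Assertion 9 with $k=0$. Put $h_2=h+\sigma h_*$, where $\sigma>0$ is so small that $h_2$ is uniformly convex. Then $x^0$ is admissible. The restriction $h_2$ is active exactly for $s\in\mathcal A$, and there

$$\nabla\bar h_2(y,y')=N:=(P+\sigma P',\ \sigma P).$$

The restriction $h_1$ is active only at $s=0$, with reduced gradient $(P,0)$. So the active gradients are linearly independent. Let

$$g=-\eta'e^{s/\sigma}P\quad\text{for }s>0,\qquad g=0\quad\text{for }s\le0 .$$

Again $g\in C_c^\infty(I)$.

*Optimality.* Let $x$ be admissible, with profile $z$. By (24), invariance and convexity, $\iota(z,z')\in K$ a.e. From (26) we get $|z|^2\le2$ a.e., hence everywhere by continuity. Thus $Y=z-y$ satisfies $P(0)\cdot Y(0)\le0$. Convexity of $h_2$ gives $N\cdot(Y,Y')\le0$ a.e. on $\mathcal A$. Integrating the derivative of $\eta e^{s/\sigma}P\cdot Y$ over $s>0$, we find

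$$\int_Ig\cdot Y\,ds=P(0)\cdot Y(0)+\frac1\sigma\int_{s>0}\eta\,e^{s/\sigma}\,N\cdot(Y,Y')\,ds\le0 .$$

So $x^0$ is a global minimizer.

*Nonexistence.* Suppose $p\in L^1$ satisfies (23). Since $h_1(Dx^0)<0$ a.e., we have $p=\lambda\nabla h_2(Dx^0)$ with $\lambda\in L^1$ and $\lambda=0$ for $s\notin\mathcal A$. Assertion 8 yields a function $\ell\in L^1(I)$ with compact support such that

$$\ell\,(P+\sigma P')-\sigma(\ell P)'=g,\qquad\text{that is,}\qquad(\ell-\sigma\ell')P=g .$$

As $P$ never vanishes, this means

$$\sigma\,(e^{-s/\sigma}\ell)'=\eta'\,\mathbf 1_{\{s>0\}} .$$

The left side is the derivative of a compactly supported function, so it has integral $0$. The right side has integral $-1$. This is a contradiction. ∎

**Remark.** A vanishing multiplier for the cost does not restore the maximum principle in these examples. If $p\in L^1$ satisfies (23) with $0$ in place of $f$, then $0\in\operatorname{int}K$ and (A) give $c\int|p|\,dt\le\int p:Dx^0\,dt=0$.

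**Remark.** By part (a), the gain of integrability in Theorem 1 resembles that in MEYERS' theorem for elliptic equations [13]: it is positive, but it may be arbitrarily small. In particular the continuous multipliers used in [15, Section 3.2] need not exist, even at a real analytic minimizer of a smooth convex problem. By part (b), the condition (LICQ) of [15] does not guarantee integrable multipliers for several restrictions, even together with Slater's condition. We have not decided whether Theorem 1 remains true when $h_{vv}$ is only semidefinite, or when none of (R1)–(R3) holds.
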